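\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Detection Boundary of Model Adequacy Tests\\
for Large Multinomials and the Choice of the Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model adequacy test asks whether the true distribution lies within
divergence $c$ of a model. We find, up to constant factors, the smallest
departure from this tube that $n$ multinomial observations can detect in the
worst case over models with $M$ elements on $k$ cells. The result holds jointly
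in $n$, $k$, $M$ and $c$, and covers every disparity in the generalized
$S$-divergence family. The Kullback--Leibler and chi-square tubes admit no
uniformly consistent test. Every disparity generated by a model adequacy test
does, and its detection boundary depends on a single index. For some of them
the cost per cell of reaching accuracy $\delta$ is of order $1/\delta$, which is
the best possible, whereas it is $1/\delta^2$ for the Hellinger distance. Special
cases include the sharp rates for tolerant identity testing in Hellinger
distance and for testing exact fit to an arbitrary finite model.
\end{abstract}

\section{Introduction and Preliminaries}\label{SEC:intro}

A useful model is rarely exactly true, and with enough data a goodness-of-fit
test will reject it. For this reason \cite{HL}, \cite{RCL} and \cite{LL}
proposed to test whether the true distribution $g$ is close to the model $\F$.
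Given a divergence $\rho$ and a tolerance $c$, a model adequacy test (MAT)
examines the tube
$$
H_0:\ \rho(g,\F)=\inf_{f\in\F}\rho(g,f)\le c .
$$
\cite{LL} used the Kullback--Leibler divergence
${\rm KLD}(g,f)=\sum_i f_i\log(f_i/g_i)$ and obtained the limiting law of the
likelihood ratio statistic for a fixed number of multinomial cells.

\cite{GB} showed that the optimization involved in such a test produces new
divergences. In this way they arrived at the generalized $S$-divergence (GSD)
family, with parameters $(\alpha,\gamma,\tau)$. Its members with $\alpha=0$ are
disparities, that is, $f$-divergences. With $\bar\tau=1-\tau$ they are
\begin{equation}\label{EQ:GSD}
Q_{\gamma,\tau}(g,f)=\frac1{\gamma\tau\bar\tau}\sum_{i=1}^k
\Big[\big(\tau g_i^{1+\gamma}+\bar\tau f_i^{1+\gamma}\big)^{1/(1+\gamma)}
-\tau g_i-\bar\tau f_i\Big],\qquad \gamma\in\mathbb R,\ \tau\in[0,1],
\end{equation}
where limits are taken when necessary. The divergences that a MAT generates
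have $0<\tau<1$. The endpoints $\tau=0,1$ are the power divergences
${\rm PD}_\lambda$ from which the construction starts. The value $\gamma=0$
gives the generalized Kullback--Leibler (GKL) family of \cite{PB}, and
$\gamma=-1/2$ gives the squared Hellinger distance. Ghosh and Basu studied the
resulting estimators and left the tests for later work.

Three basic questions about these tests arise when the number of cells is
large. How far outside the tube must $g$ be for any test to notice? How does
this depend on the tolerance and on the richness of the model? Which
divergence should define the tube?

Partial answers are known for a model with one element. At $c=0$ about
$\sqrt k$ observations are needed \citep{Pan}, and at a fixed positive
tolerance about $k/\log k$ \citep{VV}. \cite{DKW} determined which of these two
orders applies to various pairs of distances, and \cite{HJW} found minimax
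rates for estimating several divergences, including the Hellinger distance.
The passage between the two orders was described, up to logarithmic factors,
by \cite{CJKL} for the total variation distance. \cite{KMWB} studied it for
$\ell_p$ norms in Gaussian models and for the $L_1$ norm in smooth density
models. For composite models, \cite{ADK} gave optimal tests of exact fit to
several structured families that can be learned in chi-square distance. We
know of no earlier result that gives the whole passage for the Hellinger
distance or another member of (\ref{EQ:GSD}), or that gives its dependence on
the size of the model.

We answer the three questions in Section \ref{SEC:main}. Sections
\ref{SEC:narrow} and \ref{SEC:wide} construct the optimal tests, Section
\ref{SEC:lower} proves the lower bounds, and Section \ref{SEC:conc} contains
some concluding remarks. The main contributions are the following.
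\begin{itemize}
\item We determine the detection boundary of the MAT, including all
logarithmic factors, jointly in the sample size, the number of cells, the
tolerance and the size of the model. It has three phases, one of which occurs
only for composite models.
\item We show that the members of (\ref{EQ:GSD}) whose tubes can be tested
uniformly are exactly those that a MAT generates.
\item We identify the best tubes. They are those with $0<\tau<1$ and either
$\gamma\ge0$ or $\gamma<-1$.
\item At $c=0$ we find the price of a composite null hypothesis. Apart from
logarithms, which we also determine, a model with $M$ elements can require
$\sqrt{k\log M}$ observations. This can be much more than the sum
$\sqrt k+\log M$ of the costs of testing one element and of estimating within
the model.
\end{itemize}
The proofs use polynomial approximation and moment matching, in the tradition
of \cite{LNS}, \cite{CL}, \cite{JVHW} and \cite{WY}. The least favorable models
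are random codes, as in the theory of channel resolvability \citep{HV}.

\section{The Detection Boundary of a Model Adequacy Test}\label{SEC:main}

\subsection{The Set-up}

We observe $n$ independent draws from a distribution $g$ on $k$ cells. Write a
disparity as
$$
\rho(g,f)=\sum_{i=1}^k\phi(g_i,f_i),\qquad
\phi(u,m)=mC(u/m),\qquad \phi(u,0)=C'(\infty)u .
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that
depend only on $C$. The letter $K$ denotes such a constant, whose value may
change from line to line. We call $C$ \emph{regular of index} $a\in(0,1]$ under
the following assumptions.
\begin{enumerate}
\item[(A1)] $C$ is finite and continuous on $[0,\infty)$ and four times
continuously differentiable on $(0,\infty)$, with $C(1)=C'(1)=0$, $C''>0$ and
$C'(\infty)<\infty$.
\item[(A2)] $|C^{(j)}(t)|\lesssim t^{1-j}(1+t^{a-1})$ for $t>0$ and $j=2,3,4$.
\item[(A3)] If $a<1$, then $C''(t)\gtrsim t^{a-2}$ for $0<t\le1$.
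\end{enumerate}
The index describes how the disparity treats nearly empty cells.

Every $Q_{\gamma,\tau}$ with $0<\tau<1$ is regular. Indeed, with
$\beta=1+\gamma$,
$$
C''(t)=t^{\beta-2}(\tau t^\beta+\bar\tau)^{1/\beta-2}\quad(\beta\ne0),
\qquad C''(t)=t^{\tau-2}\quad(\beta=0).
$$
Thus $C''$ decays at infinity as a power faster than $1/t$, and
differentiation gives $|C^{(j)}(t)|\lesssim t^{2-j}C''(t)$. Near zero,
$C''(t)\asymp t^{\beta-2}$ if $\beta>0$ and $C''(t)\asymp t^{-\beta-1}$ if
$\beta<0$. This gives the indices in Table \ref{TAB:index}.

Consider the hypotheses
\begin{equation}\label{EQ:hyp}
H_0:\ \rho(g,\F)\le c,\qquad H_1:\ \rho(g,\F)\ge c+\delta .
\end{equation}
The \emph{detection boundary} $\delta^*=\delta^*(n,k,M,c)$ is the infimum of all
$\delta$ such that every model $\F$ with at most $M$ elements admits a
(possibly randomized) test of (\ref{EQ:hyp}) with both error probabilities at
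most $1/3$.

\subsection{The Main Theorem}

Put $\ell(x)=1+\max(\log x,0)$ and
\begin{equation}\label{EQ:W}
D=1+\log M,\quad y=\frac{k}{\ell(k)},\quad z=\frac{k}{\ell(k/D)},\quad
\ell_*=\ell\Big(\frac{k}{D\ell(D)}\Big),\quad
W=1+nc+\frac{\log M}{\ell_*}.
\end{equation}
We assume $D\le k$, so that $\max(y,D)\le z\le k$. Larger models are covered by
Remark \ref{REM:all}. The number $W/n$ is an effective tolerance: it adds to
$c$ an allowance for the uncertainty about the model element.

\begin{theorem}\label{THM:main}
Let $C$ be regular of index $a$, and define
\begin{equation}\label{EQ:rate}
r=\frac1n\times
\begin{cases}
\sqrt{Wk/\ell(W)}, & W\le y,\\[2pt]
W, & y<W\le z,\\[2pt]
W^{1-a}z^a+\sqrt{WD}, & W>z .
\end{cases}
\end{equation}
There are $c_0>0$ and $k_0$, depending only on $C$, such that
$$
\delta^*(n,k,M,c)\asymp r
$$
whenever $k\ge k_0$, $D\le k$, $0\le c\le c_0$ and $r\le c_0$.
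\end{theorem}

The expressions in (\ref{EQ:rate}) agree up to constants at the two break
points. The following special cases are obtained by substitution.

\begin{corollary}\label{COR:main}
Under the conditions of Theorem \ref{THM:main} we have the following.
\begin{enumerate}
\item For the Hellinger tube around a single distribution,
$$
\delta^*\asymp\frac{\sqrt k}{n}+\sqrt{\frac{ck}{n\,\ell(\min(nc,k))}} .
$$
\item If $c=0$ and $k^b\le\log M\le k^{1-b}$ for some $b>0$, then
$\delta^*\asymp\sqrt{k\log M}/(n\log k)$, with constants depending also on $b$.
\item If $c>0$ is fixed and $nc\ge z$, then, with constants depending also
on $c$,
$$
\delta^*\asymp\Big(\frac{k}{n\,\ell(k/D)}\Big)^a+\sqrt{\frac Dn}.
$$
\end{enumerate}
\end{corollary}

The proof of the lower bound for $a=1$ uses only (A1). Hence no disparity
satisfying (A1) has a smaller detection boundary, in order of magnitude, than
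those of index one. The next proposition shows that the two finiteness
conditions in (A1) are necessary. It covers the remaining members of
(\ref{EQ:GSD}), namely ${\rm PD}_\lambda$ with $\lambda\ge0$ or $\lambda\le-1$.

\begin{proposition}\label{PROP:bad}
Let $C\ge0$ be convex with $C(1)=0$. If $C(0)=\infty$ or $C'(\infty)=\infty$,
then $\delta^*=\infty$ for all $n$, $M$, $c$ and $k\ge2$. For the KLD tube
around the uniform distribution, a test of (\ref{EQ:hyp}) with both error
probabilities at most $1/3$ requires $n\ge ke^{ck}/3$, however large $\delta$ is.
\end{proposition}

\begin{proof}
Take $f=(x,1-x)$ and $g=(x',1-x')$ with $x,x'\le1/(10n)$. The laws of the two
samples are within total variation distance $1/10$. If $C(0)=\infty$, take
$x'=0<x$. If $C'(\infty)=\infty$, fix $x'>0$ and let $x\to0$. In both cases
$\rho(g,f)$ exceeds any given bound.

For the second claim, give the first cell probability $t/k$ and spread the rest
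evenly. The KLD is at most $c$ for $t=e^{-ck}$ and is infinite for $t=0$. The
laws of the corresponding samples are within distance $ne^{-ck}/k$.
\end{proof}

\begin{table}[h]
\centering
\caption{The disparities in the GSD family, and the order of the sample size
needed at a fixed tolerance and small separation $\delta$}\label{TAB:index}
\begin{tabular}{l|l|c|l}\hline
Parameters & Examples & Index $a$ & Sample size\\ \hline\hline
$\gamma\ge0$ or $\gamma<-1$; $0<\tau<1$ & GKL & $1$ & $z/\delta+D/\delta^2$\\
$-1<\gamma<0$; $0<\tau<1$ & Hellinger & $1+\gamma$ &
$z/\delta^{1/(1+\gamma)}+D/\delta^2$\\
$\gamma=-1$; $0<\tau<1$ & ${\rm PD}_{\tau-1}$ & $\tau$ &
$z/\delta^{1/\tau}+D/\delta^2$\\ \hline
${\rm PD}_\lambda$, $\lambda\ge0$ or $\lambda\le-1$ & KLD, Pearson & -- &
$\infty$\\ \hline
\end{tabular}
\end{table}

\subsection{Basic Inequalities and Infinite Models}

Let $h(u,m)=(\sqrt u-\sqrt m)^2$ and $H^2(g,f)=\sum_ih(g_i,f_i)$. Assumption
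(A1) gives
\begin{equation}\label{EQ:basic}
\phi(u,m)\asymp h(u,m)\le|u-m|,\qquad m\lesssim u+\phi(u,m),\qquad
|tC'(t)|\lesssim1+t .
\end{equation}

\begin{lemma}\label{LEM:holder}
Let $a'=\min(a,1/2)$, $\phi=\phi(u,m)$ and $Z=|\sqrt v-\sqrt u|$. Then
$$
|\phi(v,m)-\phi(u,m)|\lesssim\phi^{1-a'}Z^{2a'}+\sqrt\phi\,Z+Z^2 .
$$
\end{lemma}

\begin{proof}
We have $|C'(t)|\lesssim\min(|t-1|,1)$ for $t\ge1/4$, and
$|C'(t)|\lesssim t^{a'-1}$ for $t\le1/4$. The derivative of
$x\mapsto\phi(x^2,m)$ is therefore bounded in absolute value by a multiple of
$$
|x-\sqrt m|+m^{1-a'}x^{2a'-1}\mathbf 1\{x\le\sqrt m/2\}.
$$
Integrate between $\sqrt u$ and $\sqrt v$. The first term contributes
$O(\sqrt\phi Z+Z^2)$. The second contributes $O(m^{1-a'}Z^{2a'})$, and vanishes
unless $m\lesssim\phi+Z^2$.
\end{proof}

\begin{remark}[Parametric models]
The upper bounds apply to an infinite model if it has a subset of $M$ elements
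that reproduces $\rho(g,\F)$ to within $1/n$ for all $g$. For the regular GSDs,
the identity $Q_{\gamma,\tau}(g,f)=Q_{\gamma,\bar\tau}(f,g)$ and Lemma
\ref{LEM:holder} show that a Hellinger net of radius $n^{-K}$ is enough. For
the independence model in an $I\times I$ table this gives
$\log M\lesssim I\log n$. At fixed $c$ and $\delta$, its adequacy can thus be
tested with $O(I^2/\log I)$ observations, fewer than the number of cells.
\end{remark}

\begin{remark}[Unrestricted models]\label{REM:all}
The relative frequencies $\hat g$ satisfy $EH^2(\hat g,g)\le k/n$. By Lemma
\ref{LEM:holder} and H\"older's inequality, applied to all $f$ at once, the
statistic $\rho(\hat g,\F)$ attains a separation of order
$k/n+c^{1-a'}(k/n)^{a'}$ for every model. This is the order of (\ref{EQ:rate})
when $D\asymp k$. So the plug-in statistic is rate optimal when nothing is
assumed about $\F$.
\end{remark}

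In the proofs, ``with high probability'' means with probability at least
$1-\eta$, where $\eta$ is a sufficiently small absolute constant. Since
$r\ge1/n$, we may take $n$ to be large. For the tests we use Poisson sampling.
Put $\nu=n/8$ and take two subsamples of independent ${\rm Poisson}(\nu)$ sizes
from the second half of the data. Apart from the event that the data run out,
which has probability at most $e^{-n/K}$, this yields independent counts
$N_i,N_i'\sim{\rm Poisson}(u_i)$ with $u_i=\nu g_i$.

\section{An Optimal Test for Narrow Tubes}\label{SEC:narrow}

In the first two phases the separation is at least of the order of the
tolerance. It is then enough to evaluate $\rho$ up to a constant factor, and by
(\ref{EQ:basic}) we can work with $H^2$.

\begin{theorem}\label{THM:narrow}
Under the conditions of Theorem \ref{THM:main},
$n\delta^*\lesssim W+\sqrt{Wk/\ell(W)}$.
\end{theorem}

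As in \cite{ADK}, we first estimate a distribution and then test against it.
The test is sensitive to cells whose probability the estimate badly
understates, so we need extra control of these cells. We obtain it from a
progressive mixture \citep[see][]{YB} in which the likelihood ratios are
truncated, as in the robust tests of \cite{Hub}. For $R\ge5$ put
$$
\psi(x)=\log\frac{1+\min(x,R)}2,\qquad \Lambda(x)=\log\{2+\min(x,R)\},
$$
and interpret $0/0$ as $1$.

\begin{lemma}\label{LEM:pilot}
From the first $\lfloor n/2\rfloor$ observations one can construct a mixture
$q$ of the elements of $\F$, with positive weights, such that for all $g$ and
all $f\in\F$,
$$
E\sum_ih(f_i,q_i)\Lambda(f_i/q_i)\lesssim\frac{\log M}n+H^2(g,f)\log R .
$$
\end{lemma}

\begin{proof}
Start with equal weights on $\F$, and let $q^t$ be the current mixture before
the $t$-th observation $X_t$. Multiply the weight of each $f$ by
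$\exp\psi(f_{X_t}/q^t_{X_t})$ and renormalize. The normalizing sum is at most
one, because $e^{\psi(x)}\le(1+x)/2$. No weight can exceed one, so
\begin{equation}\label{EQ:regret}
\sum_t\psi(f_{X_t}/q^t_{X_t})\le\log M\qquad\mbox{for every }f\in\F .
\end{equation}
Uniformly in $R\ge5$ and $x\ge0$ we have
$$
x\psi(x)-\frac{x-1}2\gtrsim(\sqrt x-1)^2\Lambda(x),\quad
x\psi(x)^2\lesssim(\sqrt x-1)^2\Lambda(x)^2,\quad
|\psi(x)|\lesssim\Lambda(x)\lesssim\log R .
$$
To see the first bound, note that $x\log\{(1+x)/2\}-(x-1)/2$ is strictly
convex, has a double zero at $1$ and grows like $x\log x$. For $x>R$, use
$\psi(R)-1/2\gtrsim\log R$. The other bounds are immediate.

Now use $\sum_i(f_i-q_i^t)=0$, the inequality
$|g_i-f_i|\le2\sqrt{f_ih(g_i,f_i)}+h(g_i,f_i)$, and Young's inequality for the
cross term. They give
$$
\sum_ig_i\psi(f_i/q_i^t)\ge\frac1K\sum_ih(f_i,q_i^t)\Lambda(f_i/q_i^t)
-KH^2(g,f)\log R .
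$$
Take expectations in (\ref{EQ:regret}), and let $q=q^t$ for a uniformly chosen
$t\le\lfloor n/2\rfloor$.
\end{proof}

The next statistic estimates $h(u,m)$ up to a constant factor for expected
counts as small as $1/L$. It has mean zero at $u=m$.

\begin{lemma}\label{LEM:cell1}
Let $m\ge0$ and let $L\ge1$ be odd. There is a statistic $\xi_m(N,N')$ such
that, for independent ${\rm Poisson}(u)$ counts and every $u\ge0$,
$$
E\xi_m\asymp J:=\frac{(u-m)^2}{u+m+1/L},\qquad
\Var\xi_m\lesssim K^L\{\min(m,1)^2+J\}.
$$
\end{lemma}

\begin{proof}
Let $Y=(N-m)^2-N$ and $V=1/(N'+m+1)$. Then $EY=(u-m)^2$ and
$\Var Y=4u(u-m)^2+2u^2$. Jensen's inequality and the Poisson lower tail give
$EV^j\asymp(u+m+1)^{-j}$ for $1\le j\le4$. The Poisson Poincar\'e inequality
gives $\Var V\le uEV^4$. Hence
$$
E(YV)\asymp\frac{(u-m)^2}{u+m+1},\qquad
\Var(YV)=\Var Y\,EV^2+(EY)^2\Var V\lesssim\min(m,1)^2+J .
$$
For $m>1$ take $\xi_m=YV$.

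For $m\le1$ put $B=m+1/L$. With $T_L$ the Chebyshev polynomial, define the
polynomial
$$
p(u)=\frac1{u+B}\left\{1-\frac{T_L(1-u/(2L))}{T_L(1+B/(2L))}\right\}.
$$
Since $T_L(1+B/(2L))\ge1+LB/2\ge3/2$, the braces lie in $[1/3,5/3]$ for
$u\le4L$. For $u>4L$ they are positive, as $L$ is odd, and at most
$1+(u/L)^L\le2e^{u/2}$. Thus $0\le e^{-u}(u-m)^2p(u)\lesssim J$ for all $u$,
and this function is of order $J$ for $u\le1$.

Write $(u-m)^2p(u)=\sum_jd_ju^j$ and set $\xi'=d_NN!$. Then
$E\xi'=e^{-u}(u-m)^2p(u)$. We use the following standard fact, which follows
from Bernstein's growth inequality and Cauchy's estimate:
\begin{equation}\label{EQ:coef}
\mbox{if }\deg p\le L\mbox{ and }|p|\le A\mbox{ on }[0,U],
\mbox{ then its coefficients satisfy }|p_j|\le A\,7^LU^{-j}.
\end{equation}
With $U=4L$ it shows that $|\xi'|\lesssim K^L$, with an additional factor $m$
when $N\le1$. Therefore
$E\xi'^2\lesssim K^L\{m^2+\min(u^2,1)\}\lesssim K^L(m^2+J)$. Take
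$\xi_m=YV+\xi'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:narrow}]
Choose an odd $L\asymp\ell(W)$ so small that $LK^L\lesssim W$, and put
$$
R=\max\Big\{5,\sqrt{k/(W\ell(W))}\Big\},\qquad
t=RW+\frac{k}{RL}\asymp W+\sqrt{Wk/\ell(W)} .
$$
We have $\log M\lesssim W\log R$. This is clear if $W\ge D$. Otherwise
$R^2\ge k/(D\ell(D))$, so that $\log R\gtrsim\ell_*$.

Condition on the estimate $q$ of Lemma \ref{LEM:pilot}, and set
$$
m_i=\nu q_i,\qquad \omega_i=\frac{m_i+1/L}{m_i+1/(RL)},\qquad
S=\sum_i\omega_i\xi_{m_i}(N_i,N_i'),\qquad \mu=ES\asymp\sum_i\omega_iJ_i .
$$
As $\omega_i\le R$ and $\omega_i\min(m_i,1)\le2$, Lemma \ref{LEM:cell1} and the
inequalities $t^2\ge Wk/L$ and $t\ge RW$ give
\begin{equation}\label{EQ:var}
\Var S\lesssim K^L(k+R\mu)\lesssim t^2+t\mu .
\end{equation}
In each cell $\omega J=(u-m)^2/\{m+1/(RL)+u/\omega\}$, and so
\begin{equation}\label{EQ:sandwich}
\tfrac12h(u,m)-\frac1{RL}\le\omega J\le2h(u,m)\min(1+u/m,R).
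\end{equation}
The test rejects if $\min_{f\in\F}\nu H^2(f,q)>K_1t$ or $S>K_1t$.

Suppose that $\rho(g,f)\le c$ for some $f\in\F$, and put $m^*=\nu f$. Then
$\sum_ih(u_i,m_i^*)\lesssim W$. By Lemma \ref{LEM:pilot}, with high probability
\begin{equation}\label{EQ:good}
\sum_ih(m_i^*,m_i)\Lambda(m_i^*/m_i)\lesssim W\log R .
\end{equation}
In particular $\nu H^2(f,q)\lesssim t$. In each cell we also have
$$
h(u,m)\min(1+u/m,R)\lesssim Rh(u,m^*)+h(m^*,m)\min(1+m^*/m,R).
$$
For $u\le\max(4m^*,m)$ this follows from $h(u,m)\le2h(u,m^*)+2h(m^*,m)$. For
larger $u$ it follows from $h(u,m)\le u\le4h(u,m^*)$. Since
$\min(1+x,R)\lesssim R\Lambda(x)/\log R$, (\ref{EQ:sandwich}) and
(\ref{EQ:good}) give $\mu\lesssim RW\le t$. By (\ref{EQ:var}) and Chebyshev's
inequality, the level is below $1/3$ for large $K_1$.

Now suppose that $\nu H^2(g,f)\ge K_2t$ for all $f\in\F$, and that the first
condition for rejection fails. Then $\sum_ih(u_i,m_i)\ge(K_2/2-K_1)t$. For
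large $K_2$, (\ref{EQ:sandwich}) gives $\mu\gtrsim K_2t$, and (\ref{EQ:var})
gives $S>K_1t$ with high probability. Since $\rho\asymp H^2$, the theorem
follows.
\end{proof}

\section{An Optimal Test for Wide Tubes}\label{SEC:wide}

In the third phase the separation can be much smaller than the tolerance, so
we must estimate $\rho$ itself. The error has to shrink with the divergence
being estimated, and has to be controlled for all model elements at once.

\begin{theorem}\label{THM:wide}
There are statistics $S_f$ such that for every $g$, with high probability and
simultaneously for all $f\in\F$,
\begin{equation}\label{EQ:wide}
|S_f-\nu\rho(g,f)|\lesssim e\big(\nu\rho(g,f)\big),\qquad
e(P)=P^{1-a}z^a+z+\sqrt{PD}.
\end{equation}
Consequently $n\delta^*\lesssim W^{1-a}z^a+\sqrt{WD}$ if $nc\ge z/2$.
\end{theorem}

\begin{lemma}\label{LEM:cell2}
Let $m\ge0$ and let $L\ge2$ be an integer. There is a statistic
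$\zeta_m(N,N')$ such that for independent ${\rm Poisson}(u)$ counts and every
$u\ge0$, with $\phi=\phi(u,m)$ and $Z=|\sqrt N-\sqrt u|$,
\begin{align}
|E\zeta_m-\phi|&\lesssim L^{-1}+\phi^{1-a}L^{-a},\label{EQ:bias}\\
|\zeta_m-\phi|&\lesssim K^L\{1+Z^2+\phi^{1-a}(1+Z^{2a})\}+\sqrt\phi\,Z .
\label{EQ:size}
\end{align}
\end{lemma}

\begin{proof}
For $m=0$ take $\zeta_0=C'(\infty)N$. Let $m>0$, and write $F(v)=\phi(v,m)$ and
$A(v)=1+(m/v)^{1-a}$. By (A2), $|F^{(j)}(v)|\lesssim v^{1-j}A(v)$ for
$j=2,3,4$. It follows that
\begin{equation}\label{EQ:breg}
0\le F(v)-F(w)-F'(w)(v-w)\lesssim A(w)\frac{(v-w)^2}{w},\qquad v\ge0,\ w>0 .
\end{equation}
For $v\ge w/2$ this is Taylor's theorem. For smaller $v$ the middle term is at
most $\int_0^wxF''(x)dx\lesssim wA(w)$. Also, by (\ref{EQ:basic}),
\begin{equation}\label{EQ:A}
A(\max(u,1/L))/L\lesssim L^{-1}+\phi^{1-a}L^{-a}.
\end{equation}

\emph{Large counts.} Put $\zeta^0(N)=F(N)-NF''(N)/2$ for $N\ge1$ and
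$\zeta^0(0)=F(0)$. Let $u\ge2$. Expand $F$ to third order and $vF''(v)/2$ to
first order about $u$. The resulting polynomial in $N$ has mean
$F(u)+uF'''(u)/6$. For $N\ge u/2$ the remainder is
$O(A(u)\{(N-u)^4/u^3+(N-u)^2/u^2\})$. For $N<u/2$, which has probability at most
$e^{-u/8}$, it is $O(uA(u))$ by (\ref{EQ:breg}). Hence
\begin{equation}\label{EQ:large}
|E\zeta^0-F(u)|\lesssim A(u)/u,\qquad u\ge2 .
\end{equation}

\emph{Small counts.} Let $\chi$ be a fixed smooth even function, supported in
$[-1,1]$ and equal to one on $[-1/2,1/2]$. By Poisson summation, the kernel
$\mathcal K(x)=(2\pi)^{-1}\sum_j\chi(j/L)e^{ijx}$ satisfies
$\int_{-\pi}^\pi|\mathcal K(x)||x|^jdx\lesssim L^{-j}$ for $0\le j\le4$. Put
$v(x)=20L\sin^2(x/2)$. The convolution $\mathcal K*(F\circ v)$ equals
$p\circ v$ for a polynomial $p$ of degree at most $L$, and the map $F\mapsto p$
reproduces linear functions.

For $u\le20L$, subtract from $F$ its tangent at $w=\max(u,1/L)$ and apply
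(\ref{EQ:breg}). If $v(x)=u$, then
$|\sqrt{v(x+x')}-\sqrt w|\lesssim d:=\sqrt L|x'|+L^{-1/2}$, and so
$\{v(x+x')-w\}^2/w\lesssim d^2+Ld^4$. Integration against $|\mathcal K(x')|$
gives
\begin{equation}\label{EQ:small}
|p(u)-F(u)|\lesssim A(\max(u,1/L))/L,\qquad 0\le u\le20L .
\end{equation}
Let $\zeta^1(N)$ be the unbiased estimator of $p(u)$, obtained by replacing
powers of $u$ by falling factorials of $N$. Let $F_0$ be the tangent to $F$ at
$L$. By (\ref{EQ:breg}), $|p-F_0|\lesssim LA(1)$ on $[0,20L]$. Chebyshev's
growth bound, (\ref{EQ:coef}) and (\ref{EQ:breg}) then give, respectively,
\begin{equation}\label{EQ:growth}
\begin{gathered}
|p(u)-F_0(u)|\lesssim LA(1)e^{u/5},\qquad
|\zeta^1(N)-F_0(N)|\lesssim LA(1)7^Le^{N/20},\\
|\zeta^0(N)-F_0(N)|\lesssim A(1)(L+N^2/L).
\end{gathered}
\end{equation}

\emph{Combination.} For a large absolute constant $K_1$, set
$$
\zeta_m=\zeta^0(N)+\mathbf 1\{N'\le5L,\ N\le K_1L\}\{\zeta^1(N)-\zeta^0(N)\}.
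$$
With $\varpi=\Pr(N'\le5L)\le e^{5L-0.6u}$, the bias equals
$$
(1-\varpi)\{E\zeta^0-F(u)\}+\varpi\{p(u)-F(u)\}
-\varpi E\big[(\zeta^1-\zeta^0)\mathbf 1\{N>K_1L\}\big].
$$
By (\ref{EQ:A})--(\ref{EQ:small}), the first term satisfies the bound
(\ref{EQ:bias}) when $u\ge L$, and the second does when $u\le20L$. For $u<L$ we
have $1-\varpi\le e^{-L}$, and for $u>20L$ we have $\varpi\le e^{-0.35u}$. For
the third term, use
$E[e^{N/20}\mathbf 1\{N>K_1L\}]\le e^{-K_1L/20+0.11u}$. In view of
(\ref{EQ:breg}) and (\ref{EQ:growth}), all these remaining contributions are
$O(A(1)e^{-(L+u)/K})$. Since $A(1)\lesssim1+u+\phi^{1-a}$, this proves
(\ref{EQ:bias}).

Finally, (\ref{EQ:growth}) and $m\lesssim N+F(N)$ give
$|\zeta_m-F(N)|\lesssim K^L\{1+F(N)^{1-a}\}$. Together with
$F(N)\lesssim\phi+Z^2$ and Lemma \ref{LEM:holder}, this proves (\ref{EQ:size}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:wide}]
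Choose $L\asymp\ell(k/D)$ so small that $LK^L\lesssim(k/D)^{a'}$. Fix $f$ and
put
$$
S_f=\sum_i\zeta_{\nu f_i}(N_i,N_i'),\qquad
\phi_i=\phi(u_i,\nu f_i),\qquad P=\sum_i\phi_i=\nu\rho(g,f).
$$
The Poisson Chernoff bound gives $\Pr(Z_i\ge x)\le2e^{-x^2}$. Each of the two
events below fails with probability at most $\eta e^{-D}$.

Fewer than $D$ cells have $\phi_i>P/D$. Over these cells
$\sum Z_i^2\lesssim D$. By (\ref{EQ:size}) and H\"older's inequality, their
total error is
$$
O\big(K^L(D+P^{1-a}D^a)+\sqrt{PD}\big).
$$
In each other cell, (\ref{EQ:size}) shows that the error has subexponential
norm $\sigma_i\lesssim K^L(1+\phi_i^{1-a})+\sqrt{\phi_i}$. Over these cells,
$\sum\phi_i^{2-2a}$ is at most $P(P/D)^{1-2a}$ if $a\le1/2$, and at most
$P^{2-2a}k^{2a-1}$ if $a\ge1/2$. By Bernstein's inequality
\citep[Theorem 2.8.1]{Ver}, the centered sum of the errors is bounded by a
multiple of
$$
\Big(D\sum\sigma_i^2\Big)^{1/2}+D\max\sigma_i\lesssim
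K^L(D/k)^{a'}(k+P^{1-a}k^a)+\sqrt{PD}.
$$
By (\ref{EQ:bias}) and H\"older's inequality, the sum of the biases is
$O(k/L+P^{1-a}(k/L)^a)$. All three bounds are $O(e(P))$. A union bound over $\F$
proves (\ref{EQ:wide}), say with constant $K_2$.

Let $P_0=\nu c$. If $nc\ge z/2$, then $P_0\asymp W$ and $e(P_0)\lesssim P_0$.
Reject when $\min_fS_f>P_0+K_2e(P_0)$. On the event (\ref{EQ:wide}) the test
accepts every null distribution. For $x\ge0$, Young's inequality gives
$$
K_2e(P_0+x)\le K_2e(P_0)\{1+(x/P_0)^{1-a'}\}\le x/2+Ke(P_0).
$$
So on the same event the test rejects if $\nu\rho(g,\F)-P_0$ is a large
multiple of $e(P_0)$.
\end{proof}

If $W>z$ and $nc<z/2$, then $W\asymp z$, and Theorem \ref{THM:narrow} already
gives the rate $r$. The upper bound in Theorem \ref{THM:main} is thus proved in
all cases.

\section{Optimality: Least Favorable Models}\label{SEC:lower}

\subsection{Reduction and Moment Matching}

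In this section $\nu=2n$. Consider independent Poisson counts with mean vector
$u$, and let $U=\sum_iu_i$. Given their total, the counts form a sample from
$u/U$. If $U\ge3n/2$, any test based on $n$ observations can therefore be
simulated from them with high probability.

It is enough to find a model and two priors on $u$ with the following
properties. The two laws of the counts are close in total variation. With high
probability $U\ge3n/2$, and $u/U$ satisfies $H_0$ under the first prior and $H_1$
under the second. The model may be chosen at random: if the sum of the total
variation distance and the exceptional probabilities has small expectation,
it is small for some model. The last bound in (\ref{EQ:basic}) controls the
effect of normalization:
\begin{equation}\label{EQ:norm}
\Big|\nu\rho(u/U,f)-\sum_i\phi(u_i,\nu f_i)\Big|\lesssim|U-\nu|
\qquad\mbox{if }|U-\nu|\le\nu/4 .
\end{equation}

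\begin{lemma}\label{LEM:mom}
Let $0<\theta\le1/8$, let $L\ge2$ be an integer, and put
$\mathcal B=\{2\}\cup\{1,4,\dots,L^2\}$ and $s=1/(20L)$. There are probability
measures $\pi_0$ on $\{\theta\}\cup\mathcal B$ and $\pi_1$ on
$\{0,2\theta\}\cup\mathcal B$ with the following properties.
\begin{enumerate}
\item Their first $L$ moments agree.
\item $\pi_1\{0\}$ and $\pi_1\{2\theta\}$ equal $1/2+O(\theta)$, and
$\pi_j\{t\}\lesssim\theta^2t^{-3}$ for $t\in\mathcal B$ and $j=0,1$.
\item The two mixtures $\int{\rm Poisson}(st)\,d\pi_j(t)$ are within total
variation distance $O(\theta^2e^{-L})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(x)=\prod_{t\in\mathcal B}(1-x/t)$. Define a signed measure $\Delta$ by
placing at each pole of
$$
\frac{2\theta^2}{x(x-\theta)(x-2\theta)w(x)}
$$
its residue. The denominator has degree $L+4$, so $\Delta$ annihilates all
polynomials of degree at most $L+2$. The masses at $0,\theta,2\theta$ are
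$1,-2/w(\theta),1/w(2\theta)$, that is, $1,-2,1$ up to $O(\theta)$. Moreover,
$$
|w'(j^2)|=\frac{|1-j^2/2|}{2j^2}\cdot\frac{(L-j)!(L+j)!}{(L!)^2}\ge\frac18,
\qquad |w'(2)|=\frac12\prod_{j\le L}|1-2/j^2|\gtrsim1 .
$$
Hence $|\Delta\{t\}|\lesssim\theta^2t^{-3}$ on $\mathcal B$. Let $\pi_1$ and
$\pi_0$ be the normalized positive and negative parts of $\Delta$. This gives
the first two properties. On expanding the exponential in the Poisson
probabilities, we bound the distance in the third by a multiple of
$$
\sum_{j>L}\frac{2^j}{j!}\Big|\int(st)^jd\Delta(t)\Big|
\lesssim\theta^2\sum_{j>L}\frac{(L/10)^j}{j!}\lesssim\theta^2e^{-L}.
$$
\end{proof}

\subsection{Narrow Tubes}\label{SEC:lownarrow}

We choose, in this order, a large constant $K_1$, a small constant
$\epsilon$ and a smaller constant $\epsilon'$. Suppose that $W\le\epsilon'y$.
Apply Lemma \ref{LEM:mom} with
$$
L=\lceil2\ell(W)\rceil,\qquad \theta^2=\epsilon WL/k,\qquad b=s\theta,
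\qquad\mbox{so that}\quad kb=\tfrac1{20}\sqrt{\epsilon Wk/L}.
$$
Define $f^0$ by $\nu f^0=(b,\dots,b,\nu-(k-1)b)$, which is possible since
$kb\lesssim nr\le c_0n$. Under prior $j$, let the $u_i/s$ with $i<k$ be
independent with law $\pi_j$, and let $u_k=\nu f_k^0$. The two laws of the
counts are within distance $O(k\theta^2e^{-L})=O(\epsilon)$.

Under prior $0$, $E\sum_{i<k}|u_i-b|\lesssim k\theta^2s\lesssim\epsilon W$. By
(\ref{EQ:basic}) and (\ref{EQ:norm}), with high probability
\begin{equation}\label{EQ:typ}
|U-\nu|+\nu\rho(u/U,f^0)\le K\epsilon W .
\end{equation}
Under prior $1$, with high probability at least $k/4$ of the $u_i$ vanish and
$|U-\nu|\lesssim\theta kb+\sqrt k\,b$. Then $\nu\rho(u/U,f^0)\gtrsim kb$. For
small $\epsilon'$, $kb$ is an arbitrarily large multiple of $W$. By the triangle
inequality for $H$, it follows that $\nu\{\rho(u/U,f)-c\}\gtrsim kb$ for every
$f$ with $\nu\rho(f,f^0)\le K\epsilon W$.

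To prove $\delta^*\gtrsim r$, it remains to build from such $f$ a model whose
tube supports a null prior with nearly the same law of the counts as prior $0$.
By (\ref{EQ:W}), one of the following cases occurs.

\emph{Case 1: $W\le K_1$.} Under prior $0$ we have $u=\nu f^0$ with probability
$1-O(\epsilon WL)$. Take $\F=\{f^0\}$.

\emph{Case 2: $nc\ge W/3$.} Again take $\F=\{f^0\}$. For small $\epsilon$,
(\ref{EQ:typ}) implies $H_0$.

\emph{Case 3: $W>K_1$ and $\log M\ge\ell_*W/3$.} Draw $u^1,\dots,u^M$
independently from prior $0$. Let $\F$ consist of the normalizations of those
that satisfy (\ref{EQ:typ}), and let the null prior be uniform on
$u^1,\dots,u^M$. With high probability it yields an element of $\F$.

Let $\imath$ be the information density between $u$ and the counts under prior
$0$, and let $\mathcal I=E\imath$ be their mutual information. By the soft
covering bound \citep{Hay,Cuff}, the expected total variation distance between
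the laws of the counts under the null prior and under prior $0$ is at most
\begin{equation}\label{EQ:soft}
\Pr\big(\imath>\tfrac12\log M\big)+M^{-1/4}
\le\frac{2(\mathcal I+1)}{\log M}+M^{-1/4}.
\end{equation}
(To obtain it, split each likelihood ratio at $\sqrt M$. The average of the
lower parts has integrated variance at most $M^{-1/2}$. The inequality uses
$E\max(-\imath,0)\le1$.) Comparing each count with ${\rm Poisson}(b)$ gives
$$
\mathcal I\le kE\{u_1\log(u_1/b)-u_1+b\}\lesssim k\theta^2s\log(1/\theta)
\lesssim\epsilon W\log(1/\theta).
$$
Since $D\le2W\ell_*$, we have
$\theta^{-2}\lesssim\epsilon^{-1}\ell_*^2\,k/(D\ell(D))$. Hence
$\log(1/\theta)\lesssim\ell_*\log(1/\epsilon)$ and
$\mathcal I\lesssim\epsilon\log(1/\epsilon)\log M$. So (\ref{EQ:soft}) is small
when $K_1$ is large and $\epsilon$ is small.

\subsection{Wide Tubes}

Here we plant an element of a random model in the data. The true probabilities
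are correlated with this element, but the counts reveal too little to tell it
from an unrelated one.

Let $m>0$ and let $V=(V_1,V_2)$ be a non-negative random vector. Put
$$
X=\phi(V_1,m)+\phi(V_2,0),\qquad X'=\phi(V_2,m)+\phi(V_1,0),\qquad
G=\tfrac12E(X'-X).
$$
Let $P_+$ and $P_-$ be the laws of a pair of Poisson counts with random means
$(V_1,V_2)$ and $(V_2,V_1)$, respectively, and put
$$
I=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}
\le\min\{{\rm TV}(P_+,P_-),H^2(P_+,P_-)\}.
$$

\begin{lemma}\label{LEM:plant}
Suppose that $G>0$ and $\Var X+\Var X'+\Var(V_1+V_2)\le K_0G^2$. There are
$\epsilon_0>0$, depending on $C$ and $K_0$, and $\epsilon_1>0$, depending on
$C$, with the following property. Let $0<\epsilon\le\epsilon_0$ and let $p$ be
an integer with
\begin{equation}\label{EQ:p}
(1+\epsilon D)/\epsilon_0\le p\le(k-3)/2,\qquad pI\le\epsilon^2D .
\end{equation}
\begin{enumerate}
\item If $p(m+EV_1+EV_2)\le\epsilon_1\nu c$, then $\nu\delta^*\ge pG/2$.
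\item If $V=(m,0)$ and $pm\le\nu/4$, then $\nu(c+\delta^*)\ge pG/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $p$ pairs of cells and three further cells. For
$\sigma\in\{-1,1\}^p$, let $\nu f^\sigma$ equal $(m,0)$ or $(0,m)$ on the $j$-th
pair, according to the sign of $\sigma_j$. On the further cells let it equal
$(\nu/4,\nu/4,\nu/2-pm)$. Let $u^\sigma$ consist of independent copies of $V$ on
the pairs, reversed where $\sigma_j=-1$. On the further cells let it equal
$$
\big((1+x)\nu/4,\ (1-x)\nu/4,\ \nu/2-pE(V_1+V_2)\big),
$$
where $x\in[0,1]$ will be chosen below. The further cells contribute a
deterministic amount $B(x)$ to the divergence.

Draw $M'=\lfloor e^{\epsilon D}\rfloor\le M$ independent uniform sign vectors,
and let $\F$ consist of the corresponding $f^\sigma$. Under the null prior,
$u=u^\sigma$ for one of these vectors chosen uniformly. Under the alternative
prior, $u=u^{\sigma'}$ for a fresh uniform vector $\sigma'$. The expected
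chi-square divergence between the two laws of the counts is
$$
\frac{(1+I)^p-1}{M'}\le2(e^{\epsilon^2D}-1)e^{-\epsilon D}\lesssim\epsilon .
$$

Before normalization, the divergence of $u^\sigma$ from $\nu f^\sigma$ is
$B(x)+\sum_jX_j$. The divergence of $u^{\sigma'}$ from $\nu f^\sigma$ is
$$
B(x)+\tfrac12\sum_j(X_j+X_j')+\tfrac12\sum_j\sigma_j\sigma_j'(X_j-X_j').
$$
With high probability, $U$, $\sum X_j$ and $\sum X_j'$ are within
$O(\sqrt p\,G)$ of their means, and $\sum(X_j-X_j')^2=O(pG^2)$. Here the
constants may depend on $K_0$. Given $u^{\sigma'}$, Hoeffding's inequality and
a union bound show that with high probability the last sum in the display is
$O(\sqrt{p(1+\epsilon D)}\,G)$ for all $M'$ vectors. Put $B_1=B(x)+pEX$. By
(\ref{EQ:norm}) and (\ref{EQ:p}), for small $\epsilon_0$ we have with high
probability
$$
\nu\rho(u/U,\F)\le B_1+pG/8\ \mbox{ (null)},\qquad
\nu\rho(u/U,\F)\ge B_1+7pG/8\ \mbox{ (alternative)} .
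$$

In the first case, (\ref{EQ:basic}) gives $B(0)+pEX+pG\lesssim\epsilon_1\nu c$,
while $B(1)\gtrsim\nu$. Since $c\le c_0$, we can choose $x$ with
$B_1+pG/8=\nu c$. In the second case take $x=0$. Then $B_1=0$ and the null
distributions belong to $\F$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{THM:main}]
By Section \ref{SEC:lownarrow} we may assume $W\gtrsim y$. Put
$p_0=\lfloor(k-3)/2\rfloor$. Since $D\le k$, the first condition in
(\ref{EQ:p}) holds with $p=p_0$ when $\epsilon$ is small and $k_0$ is large.

First take the deterministic vector $V=(m/2+b,m/2-b)$, where $0<b\le m/2$. As
$\phi(\cdot,m)$ decreases on $[0,m]$, we have $G\ge C'(\infty)b$. The Hellinger
bound gives $I\lesssim b^2/m$.

Suppose that $nc\le\kappa D$ for a small constant $\kappa$. Then
$y\lesssim W\lesssim D$, which implies $\ell_*\lesssim1$ and
$nr\asymp W\asymp D$. Apply the second part of Lemma \ref{LEM:plant} with
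$p=p_0$, $b=m/2$ and $pm$ a small constant multiple of $D$. It gives
$\nu(c+\delta^*)\gtrsim D$, with a constant independent of $\kappa$. For small
$\kappa$ this yields $\delta^*\gtrsim r$.

From now on $nc>\kappa D$, so that $W\asymp nc$. Apply the first part of the
lemma with $p=p_0$, $pm=\epsilon_1\nu c/2$ and $b^2$ a small constant multiple
of $mD/p$. Then $b\le m/2$ and (\ref{EQ:p}) holds. We obtain
\begin{equation}\label{EQ:low1}
n\delta^*\gtrsim pb\asymp\sqrt{WD}.
\end{equation}

Next fix a small constant $\theta$. In the notation of Lemma \ref{LEM:mom}, let
$V_1/s\sim\pi_0$ and $V_2/s\sim\pi_1$ be independent, so that
$I\lesssim e^{-L}$. Put $b=s\theta$. Let $m\ge b$ if $a<1$, and let $m=b$ if
$a=1$. The function $F_1(v)=\phi(v,m)-\phi(0,m)$ satisfies
$|F_1(v)|\lesssim m^{1-a}v^a+v$ on the supports of $V_1$ and $V_2$. Since
$EV_1=EV_2$, the second property in Lemma \ref{LEM:mom} gives
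$$
2G=EF_1(V_2)-EF_1(V_1)
=\tfrac12\{F_1(0)-2F_1(b)+F_1(2b)\}+O(\theta\,m^{1-a}b^a).
$$
The second difference is at least a constant multiple of $m^{1-a}b^a$. For
$a<1$ this follows from (A3), and for $a=1$ it equals $b\{C(0)+C(2)\}$. With
$\theta$ small and fixed, we conclude that $G\asymp m^{1-a}s^a$. The second
moments of $\pi_0$ and $\pi_1$ are bounded uniformly in $L$, so the variance
condition of Lemma \ref{LEM:plant} holds with $K_0$ independent of $L$ and $m$.

Let $\epsilon_2$ be a small constant, and take $m=b$ and
$p=\min\{p_0,\lfloor\epsilon_2\nu c/s\rfloor\}$. Because
$\nu c\gtrsim\max(D,y)$, the first condition in (\ref{EQ:p}) holds for a small
constant $\epsilon$, whatever $L$ is. Now choose $L$ to be a large multiple of
$\ell(k/D)$, so that $kI\le\epsilon^2D$. Then $ks\asymp z$, and the lemma gives
\begin{equation}\label{EQ:low2}
n\delta^*\gtrsim ps\asymp\min(z,W).
\end{equation}
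Finally, if $a<1$ and $\epsilon_2\nu c\ge ks$, take instead $p=p_0$ and
$m=\epsilon_2\nu c/k$. This gives
\begin{equation}\label{EQ:low3}
n\delta^*\gtrsim km^{1-a}s^a\asymp W^{1-a}z^a .
\end{equation}
If $\epsilon_2\nu c<ks$, then $W\lesssim z$ and (\ref{EQ:low2}) suffices. Thus
(\ref{EQ:low1})--(\ref{EQ:low3}) give $\delta^*\gtrsim r$ in every remaining
case.
\end{proof}

\section{Concluding Remarks}\label{SEC:conc}

Theorem \ref{THM:main} separates the roles of the tolerance, the model and the
divergence. A tolerance of order $(1+\log M/\ell_*)/n$ or less costs nothing.
While the tube is narrow, all regular disparities are equally good. Once it is
wide, the treatment of nearly empty cells decides the rate. The construction
of \cite{GB} thereby has a consequence for the tests themselves. Applied to the
KLD tube or to a chi-square tube, neither of which can be tested uniformly, it
produces a divergence whose tube can be tested at the best possible rate.

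The results have some limits. The lower bounds concern the least favorable
model of a given size, and a particular model may be easier to test. We have
not optimized the constants, and the tests search over the whole model. The
members of the GSD family with $\alpha>0$ are not disparities and are not
covered here. Their detection boundary, and a boundary adapted to each
individual model, remain to be found.

\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2015)]{ADK} Acharya, J., Daskalakis, C. and Kamath, G.
(2015). Optimal testing for properties of distributions. \emph{Advances in
Neural Information Processing Systems} 28.
\bibitem[Cai and Low(2011)]{CL} Cai, T.~T. and Low, M.~G. (2011). Testing
composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth
functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Canonne et~al.(2022)]{CJKL} Canonne, C.~L., Jain, A., Kamath, G. and
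Li, J. (2022). The price of tolerance in distribution testing.
\emph{Proc. 35th Conference on Learning Theory}.
\bibitem[Cuff(2013)]{Cuff} Cuff, P. (2013). Distributed channel synthesis.
\emph{IEEE Trans. Inform. Theory} 59, 7071--7096.
\bibitem[Daskalakis et~al.(2018)]{DKW} Daskalakis, C., Kamath, G. and Wright, J.
(2018). Which distribution distances are sublinearly testable?
\emph{Proc. 29th ACM-SIAM Symposium on Discrete Algorithms}.
\bibitem[Ghosh and Basu(2016)]{GB} Ghosh, A. and Basu, A. (2016). A new family
of divergences originating from model adequacy tests and application to robust
statistical inference. arXiv:1611.05224.
\bibitem[Han and Verd\'u(1993)]{HV} Han, T.~S. and Verd\'u, S. (1993).
Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39,
752--772.
\bibitem[Han et~al.(2020)]{HJW} Han, Y., Jiao, J. and Weissman, T. (2020).
Minimax estimation of divergences between discrete distributions.
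\emph{IEEE J. Sel. Areas Inf. Theory} 1, 814--823.
\bibitem[Hayashi(2006)]{Hay} Hayashi, M. (2006). General nonasymptotic and
asymptotic formulas in channel resolvability and identification capacity and
their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory} 52,
1562--1575.
\bibitem[Hodges and Lehmann(1954)]{HL} Hodges, J.~L. and Lehmann, E.~L. (1954).
Testing the approximate validity of statistical hypotheses.
\emph{J. Roy. Statist. Soc. B} 16, 261--268.
\bibitem[Huber(1965)]{Hub} Huber, P.~J. (1965). A robust version of the
probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\bibitem[Jiao et~al.(2015)]{JVHW} Jiao, J., Venkat, K., Han, Y. and Weissman, T.
(2015). Minimax estimation of functionals of discrete distributions.
\emph{IEEE Trans. Inform. Theory} 61, 2835--2885.
\bibitem[Kania et~al.(2025)]{KMWB} Kania, L., Manole, T., Wasserman, L. and
Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
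\bibitem[Lepski et~al.(1999)]{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V.
(1999). On estimation of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Liu and Lindsay(2009)]{LL} Liu, J. and Lindsay, B.~G. (2009). Building
and using semiparametric tolerance regions for parametric multinomial models.
\emph{Ann. Statist.} 37, 3644--3659.
\bibitem[Paninski(2008)]{Pan} Paninski, L. (2008). A coincidence-based test for
uniformity given very sparsely sampled discrete data.
\emph{IEEE Trans. Inform. Theory} 54, 4750--4755.
\bibitem[Park and Basu(2003)]{PB} Park, C. and Basu, A. (2003). The generalized
Kullback--Leibler divergence and robust inference.
\emph{J. Stat. Comput. Simul.} 73, 311--332.
\bibitem[Rudas et~al.(1994)]{RCL} Rudas, T., Clogg, C.~C. and Lindsay, B.~G.
(1994). A new index of fit based on mixture methods for the analysis of
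contingency tables. \emph{J. Roy. Statist. Soc. B} 56, 623--639.
\bibitem[Valiant and Valiant(2011)]{VV} Valiant, G. and Valiant, P. (2011). The
power of linear estimators. \emph{Proc. 52nd IEEE Symposium on Foundations of
Computer Science}.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional
Probability}. Cambridge University Press.
\bibitem[Wu and Yang(2016)]{WY} Wu, Y. and Yang, P. (2016). Minimax rates of
entropy estimation on large alphabets via best polynomial approximation.
\emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\bibitem[Yang and Barron(1999)]{YB} Yang, Y. and Barron, A. (1999).
Information-theoretic determination of minimax rates of convergence.
\emph{Ann. Statist.} 27, 1564--1599.
\end{thebibliography}

\end{document}
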